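# A Sharp Two-Sided Condition Number Theorem in Convex Programming without Uniqueness

Claude

*Autonomous unpublished manuscript*

We consider finite-dimensional convex programs with a nonempty bounded set of primal-dual solutions. The condition number is the upper Lipschitz modulus of this set under canonical perturbations. The distance to ill-conditioning is measured through Kojima functions, among the convex programs which retain all the solutions and their slacks. Such a program counts as ill-conditioned if it gains solutions or has infinite condition number. We prove that the distance is at least the reciprocal of the condition number. For $C^2$ data with Hessians $\alpha$-Hölder on the set of minimizers, and condition number above a threshold, it is at most a multiple of this reciprocal raised to the power $\alpha/(1+\alpha)$. The constants involve no bound on the condition number. The exponent is optimal for each $\alpha\in(0,1]$. It becomes $1/2$ when the minimizer is unique, and $1$ for linear programs. For analytic data with a strictly complementary solution, the upper estimate also holds for Zolezzi's Hausdorff condition number, when this is finite and above the threshold.

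*Keywords:* Convex programming, condition number theorem, distance to ill-conditioning, upper Lipschitz continuity, multiple solutions

*2020 Mathematics Subject Classification:* 90C31, 90C25

## 1. Introduction

Let $Q$ be the problem of minimizing a convex function $f$ on $R^n$ under the convex constraints
$$g_1(x)\le 0,\dots,g_q(x)\le 0 .$$
For $p=(a,b)$, its canonical perturbation $Q(p)$ has objective $f(x)-a^Tx$ and constraints $g(x)\le b$. Let $S(p)$ be the set of pairs formed by a minimizer and a multiplier of $Q(p)$. A condition number theorem, modelled on that of Eckart and Young, bounds the distance from $Q$ to ill-conditioning on both sides in terms of the sensitivity of $S$. We seek such a theorem when neither minimizers nor multipliers are unique.

Zolezzi treated unique solutions in [14]. Without uniqueness, he took as condition number the Hausdorff–Lipschitz modulus $\operatorname{cond}_\Omega Q$ of $S$ on a parameter set $\Omega$, and proved in [15, Corollary 4.7] the one-sided estimate
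$$\operatorname{dist}(Q,IC)\le C/\operatorname{cond}_\Omega Q. \tag{1}$$
There $C$ is the product of an upper bound of the distance and an upper bound of the condition number. So (1) does not force the distance to be small when the condition number is large. Upper estimates for nonconvex problems and for general perturbations followed in [16] and [17]. The paper [16] also has a lower estimate for a special class of ill-conditioned problems, and a uniform version for classes of convex problems with prescribed bounds on certain constants.

Related radius theorems are known for metric regularity [6], strong subregularity [7] and monotonicity [4]. For subregularity, which corresponds to upper Lipschitz behavior of possibly nonisolated solutions, the radius is not governed by the modulus [7]. It is estimated in [5] and [8] through other constants. The perturbations in these two papers keep a single solution and need not come from a convex program.

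With the definitions of [15] no lower estimate can hold (Example 3.1), so we make two changes. First, we use the upper Lipschitz modulus $\operatorname{cond}Q$, as suggested at the end of [15, Section 2]. Second, we compare $Q$ only with convex programs whose Kojima function vanishes on the zero set $Z$ of that of $Q$. This adapts the Shub–Smale idea of measuring distances among problems with a prescribed solution, see [1]. Let $IC(Z)$ consist of those programs in this family which gain solutions or have infinite condition number. If $S(0)$ is nonempty and bounded, the Hessians are $\alpha$-Hölder on the set of minimizers, and $\operatorname{cond}Q$ exceeds a threshold, we obtain
$$\frac1{\operatorname{cond}Q}\le \operatorname{dist}(Q,IC(Z))\le \frac{C}{(\operatorname{cond}Q)^{\alpha/(1+\alpha)}} . \tag{2}$$
The threshold and $C$ depend only on $Z$, on the region where distances are measured, and on upper bounds for the derivatives and their Hölder constant. We do not assume linear independence, strict complementarity or a second-order sufficient condition.

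Both exponents in (2) are optimal. The dependence on $\alpha$ is caused by nonuniqueness. With one minimizer, a bound on the Hessians gives the exponent $1/2$. With a segment of minimizers, such a bound gives no decay at all. For analytic data with a strictly complementary solution we also prove the upper estimate for $\operatorname{cond}_\Omega Q$ itself.

Definitions and assumptions are in Section 2, and Section 3 illustrates them by examples. The results are stated in Section 4 and proved in Section 5.

## 2. Notations, problem statement and assumptions

All norms are Euclidean. Passing to the $\ell^1$ norm of [15] changes our quantities by factors depending only on $n+q$. We write $e(A,A')=\sup_{z\in A}\operatorname{dist}(z,A')$, and $\operatorname{hausd}$ for the Hausdorff distance. Every problem $Q=(f,g)$ is supposed to satisfy

**(A1)** $f,g_1,\dots,g_q:R^n\to R$ are convex and differentiable, with locally Lipschitz gradients.

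Put $\mathcal L(x,u)=f(x)+u^Tg(x)$. Then $(x,u)\in S(p)$ means
$$\nabla_x\mathcal L(x,u)=a,\qquad u\ge0,\qquad g(x)\le b,\qquad u^T(b-g(x))=0 .$$
We have $S(p)=M(p)\times U(p)$, where the set $M(p)$ of minimizers and the set $U(p)$ of multipliers are closed and convex. The Kojima function is
$$K(x,y)=\big(\nabla_x\mathcal L(x,y^+),\ g(x)-y^-\big),$$
with $y^+=\max\{y,0\}$ and $y^-=\min\{y,0\}$ componentwise. Write $X=M(0)$, $U=U(0)$ and
$$Z=K^{-1}(0)=\{(x,u+g(x)):x\in X,\ u\in U\}.$$
For the reference problem $Q$ we always assume

**(A2)** $S(0)$ is nonempty and bounded.

This is implied by the hypotheses of [15, Corollary 4.7]. The upper estimates also require

**(A3)** the data are of class $C^2$, and for all $h\in\{f,g_1,\dots,g_q\}$, all $j$ and all $x,x'\in X$,
$$|\nabla g_j(x)|\le L,\qquad \|\nabla^2h(x)\|\le B,\qquad \|\nabla^2h(x)-\nabla^2h(x')\|\le\Gamma|x-x'|^\alpha .$$

The *condition number* of $Q$ is
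$$\operatorname{cond}Q=\limsup_{p\to0}\frac{e[S(p),S(0)]}{|p|}.$$
If $0\in\Omega$ is a cluster point of $\Omega\subset R^{n+q}$, the condition number of [15] is
$$\operatorname{cond}_\Omega Q=\limsup_{\Omega\ni p',p''\to0}\frac{\operatorname{hausd}[S(p''),S(p')]}{|p''-p'|}.$$

Objects attached to a second problem $Q^*$ carry a star. Fix a bounded neighborhood $D$ of $Z$, and let $\operatorname{dist}(Q,Q^*)$ be the Lipschitz constant of $K-K^*$ on $D$. This is the pseudo-distance of [15] if $D=K^{-1}(\Omega)$ for a small ball $\Omega$ and the parameter set $\Omega^*$ of $Q^*$ satisfies $(K^*)^{-1}(\Omega^*)\subset D$.

Let $\mathcal F(Z)$ be the family of problems $Q^*$ satisfying (A1) with $K^*=0$ on $Z$. Equivalently, $S(0)\subset S^*(0)$ and $g^*=g$ on $X$. Define
$$IC(Z)=\{Q^*\in\mathcal F(Z): S^*(0)\ne S(0)\ \text{ or }\ \operatorname{cond}Q^*=+\infty\},$$
$$\operatorname{dist}(Q,IC(Z))=\inf\{\operatorname{dist}(Q,Q^*):Q^*\in IC(Z)\}.$$
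Gaining solutions plays the role that a drop of rank plays for the pseudoinverse of a matrix, see Remark 4.6.

Split the indices into three disjoint sets: $I_+$ contains those $j$ with $u_j>0$ for some $u\in U$, $I_-$ those with $g_j(x)<0$ for some $x\in X$, and $I_0$ the others. A strictly complementary solution exists exactly when $I_0=\emptyset$.

Fix $z^\circ=(x^\circ,u^\circ)$ in the relative interior of $S(0)$. Choose $\varepsilon\in(0,1]$ such that
$$u^\circ_j\ge\varepsilon\quad(j\in I_+),\qquad g_j(x^\circ)\le-\varepsilon\quad(j\in I_-),$$
and such that every positive coordinate of every vertex of the polytope $U$ is at least $\varepsilon$. This choice depends on $Z$ alone. Finally, let $R\ge1$ satisfy $|z|\le R$ on $D$.

## 3. Examples

Let $\omega:R\to R$ be smooth, even, convex, constant near $0$, and equal to $|t|$ for $|t|\ge1$. On $R^2$ define
$$F(x)=\omega\big(|(x_1+2,x_2)|\big)-x_1-2 . \tag{3}$$
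Then $F$ is smooth and convex, its derivatives of orders one to three are bounded, and
$$F(x)=\sqrt{(x_1+2)^2+x_2^2}-x_1-2\qquad\text{if }x_1\ge-1 .$$

**Example 3.1.** Let $f(x)=x_2^2/2$ and $g(x)=(-x_1,x_1-1)$, and let $\Omega$ consist of the parameters with $a_1=0$, $|a_2|\le1$, $b=0$. On $\Omega$ we have $M(p)=[0,1]\times\{a_2\}$ and $U(p)=\{0\}$, so $\operatorname{cond}_\Omega Q=1$.

For $t>0$, the problem $Q^*=(f+tF,g)$ has the same set $Z$, and $K-K^*$ has global Lipschitz constant $O(t)$. If $a_2\ne0$, every minimizer of $Q^*(p)$ has $x_2\ne0$. There $F$ decreases strictly in $x_1$, so $x_1=1$. Hence $\operatorname{cond}_\Omega Q^*=+\infty$. Thus (1) has no lower counterpart, even among problems with the same parameter set and the same solutions.

**Example 3.2.** Let $n=q=1$, $0<\tau\le1$, $B\in\{0,1\}$, and
$$f(x)=Bx^2/2-\tau x,\qquad g(x)=\tau x .$$
Then $Z=\{(0,1)\}$. For small $p$ the solution is $x=b/\tau$, $u=1+a/\tau-Bb/\tau^2$.

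If $B=0$, then $\operatorname{cond}Q=1/\tau$, and the problem with zero data belongs to $IC(Z)$ and is at distance $\tau$. So the lower estimate in (2) is attained.

If $B=1$, then $\operatorname{cond}Q\ge\tau^{-2}$, and likewise for $\operatorname{cond}_\Omega Q$ when $\Omega$ is a ball. Let $Q^*\in\mathcal F(Z)$ be at distance $\ell<\tau$. Any $(x,u)\in S^*(p)$ near $(0,1)$ has $g^*(x)=b$, whence
$$(\tau-\ell)|x|\le|b|,\qquad(\tau-\ell)|u-1|\le|a|+(1+\ell)|x| .$$
By Lemma 5.1, $Q^*\notin IC(Z)$. Therefore $\operatorname{dist}(Q,IC(Z))\ge\tau\ge(\operatorname{cond}Q)^{-1/2}$.

**Example 3.3.** Let $n=q=1$, $f=0$ and $g(x)=\tau(x^2-1)$ with $0<\tau\le1$. Then $X=[-1,1]$, $U=\{0\}$ and $\operatorname{cond}Q\ge1/(2\tau)$. Let $Q^*\in\mathcal F(Z)$ and let $(x,u)\in S^*(p)$ be near $S(0)$. Convexity of $g^*$ gives $2\tau(|x|-1)\le|p|$, and Lemma 5.2 with $z'=(0,0)$ gives $\tau u\le2|p|$. By Lemma 5.1, $IC(Z)$ is empty. So an upper estimate needs a threshold for $\operatorname{cond}Q$, and the threshold must depend on $\varepsilon$.

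## 4. Main results

The lower estimate needs no second derivatives.

**Theorem 4.1.** *Let $Q$ fulfill* (A1) *and* (A2), *with $\operatorname{cond}Q<+\infty$. Let $Q^*\in\mathcal F(Z)$ and $\ell=\operatorname{dist}(Q,Q^*)$. If $\ell\operatorname{cond}Q<1$, then*
$$S^*(0)=S(0),\qquad \operatorname{cond}Q^*\le\frac{\operatorname{cond}Q}{1-\ell\operatorname{cond}Q}.$$
*In particular $\operatorname{dist}(Q,IC(Z))\ge1/\operatorname{cond}Q$.*

For our main result put
$$\theta(\sigma)=\sigma+\sqrt{B\sigma}+\Gamma^{1/(1+\alpha)}\sigma^{\alpha/(1+\alpha)} .$$

**Theorem 4.2.** *There are constants $c_1,c_2\ge1$, depending only on $q,R,\varepsilon,L$, with the following property. If $Q$ fulfills* (A1), (A2), (A3) *with $0<\alpha\le1$, and $\operatorname{cond}Q\ge c_1$, then*
$$\frac1{\operatorname{cond}Q}\le\operatorname{dist}(Q,IC(Z))\le c_2\,\theta\Big(\frac1{\operatorname{cond}Q}\Big). \tag{4}$$

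**Corollary 4.3.** *Under the assumptions of Theorem* 4.2,
$$\frac1{\operatorname{cond}Q}\le\operatorname{dist}(Q,IC(Z))\le\frac{C}{(\operatorname{cond}Q)^\gamma}$$
*holds with*

1. *$\gamma=\alpha/(1+\alpha)$ and $C=c_2(1+\sqrt B+\Gamma^{1/(1+\alpha)})$ in general;*
2. *$\gamma=1/2$ and $C=c_2(1+\sqrt B)$ if the minimizer is unique or the data are quadratic;*
3. *$\gamma=1$ and $C=c_2$ if $Q$ is a linear program.*

Indeed, one can take $\Gamma=0$ in the second case and $B=\Gamma=0$ in the third. By Example 3.2 the exponents in these two cases are optimal. The next result shows the same for the first case.

**Theorem 4.4.** *Let $0\le\alpha\le1$. There are convex problems $Q_\tau$, $0<\tau\le1/2$, with $n=q=2$, smooth objectives, the same affine constraints and the same compact set $Z$, which fulfill* (A3) *with constants independent of $\tau$, and such that for every choice of $D$*
$$\tau^{-1-\alpha}\le\operatorname{cond}Q_\tau\le32\,\tau^{-1-\alpha},\qquad\operatorname{dist}(Q_\tau,IC(Z))\ge\tau^\alpha/12 .$$

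For $\alpha=0$ the Hessians are uniformly bounded and the condition numbers diverge, yet the distance stays away from zero.

Under further hypotheses, the upper estimate holds for the condition number of [15], with an arbitrary parameter set.

**Theorem 4.5.** *Let $Q$ have real analytic data and fulfill* (A1), (A2) *and $I_0=\emptyset$. Take $\alpha=1$ in* (A3). *If $c_1\le\operatorname{cond}_\Omega Q<+\infty$, then*
$$\operatorname{dist}(Q,IC(Z))\le c_2\Big(\frac1{\operatorname{cond}_\Omega Q}+\frac{\sqrt B+\sqrt\Gamma}{\sqrt{\operatorname{cond}_\Omega Q}}\Big).$$

The exponent $1/2$ is again optimal by Example 3.2. Linear programs have $I_0=\emptyset$ by the Goldman–Tucker theorem [9]. For them we get an estimate of the form (1) with the constant $c_2$.

**Remark 4.6.** The upper estimates also produce problems with *exactly* the solutions of $Q$ and arbitrarily large condition number. Let $\operatorname{cond}Q<+\infty$ and $Q^*\in IC(Z)$. Put $Q^t=(1-t)Q+tQ^*$ and $t_0=\inf\{t\in[0,1]:Q^t\in IC(Z)\}$. Theorem 4.1 gives $t_0>0$. For $t<t_0$ the Kojima function of $Q^t$ has zero set $Z$, so the same theorem applied to $Q^t$ yields
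$$\operatorname{cond}Q^t\ge\frac1{(t_0-t)\operatorname{dist}(Q,Q^*)} .$$

## 5. Auxiliary results and proofs

**Lemma 5.1.** *Assume* (A1) *and* (A2).

(i) *$S(p)\neq\emptyset$ for small $p$, and $e[S(p),S(0)]\to0$ as $p\to0$.*

(ii) *Let $Q^*\in\mathcal F(Z)$. Suppose that $\operatorname{dist}(z,S(0))\le\kappa|p|$ whenever $z\in S^*(p)$ and both $|p|$ and $\operatorname{dist}(z,S(0))$ are small enough. Then $S^*(0)=S(0)$ and $\operatorname{cond}Q^*\le\kappa$.*

**Proof of Lemma 5.1.** Let $T$ be the sum of $(\nabla_x\mathcal L,-g)$ and the normal cone mapping of $R^n\times R^q_+$. Then $T$ is maximal monotone and $S(a,b)=T^{-1}(a,-b)$. A maximal monotone mapping has closed graph. If its value at a point is nonempty and bounded, that point is interior to its domain and the mapping is locally bounded there. For these facts see [13, Chapter 12]. Applied to $T^{-1}$ they give (i).

In (ii), the case $p=0$ shows that the convex set $S^*(0)\supset S(0)$ has no further points near $S(0)$. Hence the two sets coincide. Now apply (i) to $Q^*$. ∎

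**Lemma 5.2.** *Let $z'=(x',u')\in S(p')$ and $z''=(x'',u'')\in S(p'')$, with slacks $s'=b'-g(x')$ and $s''=b''-g(x'')$. Put*
$$\beta=\mathcal L(x'',u')-\mathcal L(x',u')-\nabla_x\mathcal L(x',u')^T(x''-x').$$
*Then*
$$\beta+u'^Ts''+u''^Ts'\le|p''-p'|\,|z''-z'|, \tag{5}$$
*and the three terms on the left are nonnegative. Only* (A1) *is needed.*

**Proof of Lemma 5.2.** Convexity gives $\beta\ge0$ and $a''^T(x''-x')\ge\mathcal L(x'',u'')-\mathcal L(x',u'')$. By the definition of $\beta$ and complementarity,
$$\begin{aligned}(a''-a')^T(x''-x')&\ge\beta+(u''-u')^T(g(x'')-g(x'))\\&=\beta+(u''-u')^T(b''-b')+u'^Ts''+u''^Ts' .\end{aligned}$$
The Cauchy–Schwarz inequality gives (5). ∎

**Proof of Theorem 4.1.** We adapt the usual perturbation argument for strong subregularity, see [7]. Put $\Psi=(\nabla_x\mathcal L-\nabla_x\mathcal L^*,\,g-g^*)$. Then $(K-K^*)(x,y)=\Psi(x,y^+)$ and $\Psi=0$ on $S(0)$. Moreover $z\in S^*(p)$ implies $z\in S(p+\Psi(z))$.

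Let $z=(x,u)\in S^*(p)$, with $|p|$ and $r=\operatorname{dist}(z,S(0))$ small. Let $(\bar x,\bar u)$ be its projection on $S(0)$, and put
$$m=\max\{g^*(x)-b,\ g(\bar x)\}\le0$$
componentwise. If $m_j<0$ then $u_j=\bar u_j=0$. Hence $(u+m)^+=u$ and $(\bar u+m)^+=\bar u$. Since $g^*(\bar x)=g(\bar x)$, the points $(x,u+m)$ and $(\bar x,\bar u+m)$ are within $O(r+|p|)$ of $(\bar x,\bar u+g(\bar x))\in Z$. So they belong to $D$, and $|\Psi(z)|\le\ell r$.

Fix $\kappa>\operatorname{cond}Q$ with $\kappa\ell<1$. For small $r$ and $|p|$ we get $r\le\kappa(|p|+\ell r)$, that is, $r\le\kappa|p|/(1-\kappa\ell)$. Apply Lemma 5.1(ii) and let $\kappa\downarrow\operatorname{cond}Q$. ∎

We turn to the upper estimates. From now on $c$ denotes positive constants depending only on $q,R,\varepsilon,L$. Let $V$ and $W$ be the subspaces parallel to $\operatorname{aff}X$ and $\operatorname{aff}U$.

If a differentiable convex function $h$ is constant on $X$, its tangent affine function $\lambda$ at $x^\circ$ satisfies $h\ge\lambda$, with equality on $X$. So $\nabla h$ is constant on $X$, as in [10]. This applies to $f$, and to $g_j$ for $j\notin I_-$. For these $j$ write $A_j=\nabla g_j(x^\circ)$. Put $H(x,u)=\nabla^2_{xx}\mathcal L(x,u)$. Vectors of $W$ vanish outside $I_+$. Since $\nabla_x\mathcal L=0$ on $X\times U$, we have
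$$A_j\perp V,\qquad H(x,u)V=\{0\}\ \text{ on }S(0),\qquad\sum_{j\in I_+}v_jA_j=0\ \text{ for }v\in W. \tag{6}$$

We shall use two properties of a parameter $p=(a,b)$.

**(R1)** Every $(x,u)\in S(p)$ has $g_j(x)=b_j$ for $j\notin I_-$ and $u_j=0$ for $j\notin I_+$.

**(R2)** Every $x\in\operatorname{aff}M(p)$ with $g_j(x)\le b_j$ for all $j\in I_-$ belongs to $M(p)$.

The next lemma is close in spirit to the study of quadratic growth with multiple solutions by Bonnans and Ioffe [2].

**Lemma 5.3.** *Assume* (A1)–(A3) *and $\operatorname{cond}Q<+\infty$. Then $p=0$ satisfies* (R1) *and* (R2).

**Proof of Lemma 5.3.** (R1) holds by definition. Suppose that $x$ violates (R2), and put $w=x-x^\circ\in V$. Let $\bar x=x^\circ+t_0w$ be the last point of $X$ on the segment $[x^\circ,x]$. Then $0<t_0<1$, so $g_j(\bar x)<0$ for $j\in I_-$.

As $\bar x$ is a relative boundary point of $X$, some unit vector $\nu$ satisfies $\nu^T(x'-\bar x)\le0$ for $x'\in X$, strictly for $x'=x^\circ$. Thus $\nu^Tw>0$, and $x_t=\bar x+tw$ satisfies $\operatorname{dist}(x_t,X)\ge t\,\nu^Tw$ for $t>0$.

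Define $p_t$ by $a=\nabla_x\mathcal L(x_t,u^\circ)$, $b_j=g_j(x_t)$ for $j\notin I_-$, and $b_j=0$ for $j\in I_-$. For small $t$ we have $(x_t,u^\circ)\in S(p_t)$, while $p_t=o(t)$ by (6). This contradicts $\operatorname{cond}Q<+\infty$. ∎

We now show that high sensitivity produces an almost degenerate direction, either primal or dual, orthogonal to the solution set. A comparable reduction of singularity to common kernels, for structured matrix pencils, appears in [11].

**Lemma 5.4.** *Assume* (A1)–(A3). *Let $p'_k,p''_k\to0$, where each $p'_k$ satisfies* (R1) *and* (R2), *and $\operatorname{hausd}[S(p'_k),S(0)]\to0$. Let $z_k\in S(p''_k)$ be such that*
$$r_k=\operatorname{dist}(z_k,S(p'_k))>0,\qquad|p''_k-p'_k|/r_k\to\sigma .$$
*There is $c_1\ge1$, depending only on $q,R,\varepsilon,L$, such that if $\sigma\le1/c_1$ then one of the following holds.*

(a) *There are $\bar x\in X$, a vertex $\hat u$ of $U$ and a unit vector $w\perp V$ with*
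$$w^TH(\bar x,\hat u)w\le c\sigma,\qquad|A_j^Tw|\le c\sigma\ \ (j\in I_+),\qquad A_j^Tw\le c\sigma\ \ (j\in I_0).$$

(b) *There is a unit vector $v\perp W$ with $v_j=0$ on $I_-$, $v_j\ge0$ on $I_0$, and*
$$\Big|\sum_{j\notin I_-}v_jA_j\Big|\le c(\sigma+\sqrt{B\sigma}).$$

**Proof of Lemma 5.4.** Write $z_k=(x_k,u_k)$, and let $\bar z_k=(\bar x_k,\bar u_k)$ be its projection on $S(p'_k)$. Choose $z_k^\circ=(x_k^\circ,u_k^\circ)\in S(p'_k)$ converging to $z^\circ$. By Lemma 5.1, $r_k\to0$. Along a subsequence,
$$\bar z_k\to(\bar x,\bar u)\in S(0),\qquad\frac{z_k-\bar z_k}{r_k}\to(w,v),\qquad\frac{p''_k-p'_k}{r_k}\to(a,b),$$
where $|(w,v)|=1$ and $|(a,b)|=\sigma$. Put $H=H(\bar x,\bar u)$.

*Step 1: the limit relations.* Subtract the stationarity equations at $z_k$ and $\bar z_k$ and divide by $r_k$. Also divide (5), written for $\bar z_k$ and $z_k$, by $r_k^2$. In the limit,
$$Hw+\sum_{j=1}^qv_j\nabla g_j(\bar x)=a,\qquad w^THw\le2\sigma. \tag{7}$$
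Let $s_k=b''_k-g(x_k)$. By (R1),
$$s_{kj}/r_k\to b_j-A_j^Tw\ge0\quad(j\notin I_-),\qquad u_{kj}/r_k\to v_j\ge0\quad(j\notin I_+).$$
Dividing (5), written for $z_k^\circ$ and $z_k$, by $r_k$ we obtain
$$\varepsilon\sum_{j\in I_+}(b_j-A_j^Tw)+\varepsilon\sum_{j\in I_-}v_j\le2R\sigma .$$
Consequently
$$|A_j^Tw|\le c\sigma\ \text{ on }I_+,\qquad A_j^Tw\le\sigma\ \text{ and }\ v_j\ge0\ \text{ on }I_0,\qquad|v_j|\le c\sigma\ \text{ on }I_-. \tag{8}$$

*Step 2: the components along the solution set.* We use Robinson's device [12] of moving towards a Slater point. Let $x'_k$ be the projection of $x_k$ on $\operatorname{aff}M(p'_k)$. Each vector of $V$ is a multiple of a difference of points of $X$, hence a limit of vectors parallel to $\operatorname{aff}M(p'_k)$. Therefore
$$\limsup_k|x_k-x'_k|/r_k\le\operatorname{dist}(w,V).$$
For large $k$ and $j\in I_-$ we have $g_j(x_k^\circ)-b'_{kj}\le-\varepsilon/2$ and
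$$g_j(x'_k)-b'_{kj}\le\delta_k:=|p''_k-p'_k|+(L+1)|x_k-x'_k| .$$
Since $\delta_k\to0$, convexity and (R2) give $x'_k+(2\delta_k/\varepsilon)(x_k^\circ-x'_k)\in M(p'_k)$. As $\bar x_k$ is the point of $M(p'_k)$ nearest to $x_k$, it follows that
$$|w|\le c\,(\operatorname{dist}(w,V)+\sigma).$$

Likewise let $u'_k$ be the projection of $u_k$ on $\operatorname{aff}U(p'_k)$, and put $\delta'_k=|u_k-u'_k|$. As before, $\limsup\delta'_k/r_k\le\operatorname{dist}(v,W)$. The coordinates of $u'_k$ vanish outside $I_+$ and are at least $-\delta'_k$. A multiplier set is the intersection of its affine hull with $R^q_+$. Hence $u'_k+(2\delta'_k/\varepsilon)(u_k^\circ-u'_k)\in U(p'_k)$ for large $k$, and
$$|v|\le c\operatorname{dist}(v,W).$$

*Step 3: the alternative.* Let $\tilde w$ be the projection of $w$ on $V^\perp$. Replace the $I_-$ coordinates of $v$ by zero, and let $\tilde v$ be the projection of the result on $W^\perp$. This projection changes only coordinates in $I_+$. Step 2 and (8) give
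$$1\le c_0(|\tilde w|+|\tilde v|+\sigma)$$
with $c_0\ge1$ depending only on $q,R,\varepsilon,L$. Take $c_1=3c_0$. Then $|\tilde w|\ge1/c_1$ or $|\tilde v|\ge1/c_1$.

Suppose $|\tilde w|\ge1/c_1$. By (6), $\tilde w$ satisfies the same inequalities as $w$ in (7) and (8). The affine function $u\mapsto\tilde w^TH(\bar x,u)\tilde w$ attains its minimum over $U$ at a vertex. Normalizing $\tilde w$ gives (a).

Suppose $|\tilde v|\ge1/c_1$. By (6) and (7),
$$\sum_{j\notin I_-}\tilde v_jA_j=a-Hw-\sum_{j\in I_-}v_j\nabla g_j(\bar x).$$
Since $H$ is positive semidefinite, $|Hw|^2\le\|H\|\,w^THw\le cB\sigma$. Using (8) and normalizing $\tilde v$ gives (b). ∎

Alternative (a) gives small curvature at a single minimizer. We need it at all minimizers, and this is where the exponent $\alpha/(1+\alpha)$ arises. The starting point is a form of the known concavity of the inverse transversal Hessian along a segment on which a convex function is affine.

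**Lemma 5.5.** *Let $h\in C^2(R^n)$ be convex, constant on $X$, and satisfy the Hessian bounds of* (A3) *with $0<\alpha\le1$. Let $|w|=1$, $\mu>0$, and $w^T\nabla^2h(\bar x)w\le\mu$ for some $\bar x\in X$. Put $G=\Gamma(\operatorname{diam}X)^\alpha$. Then*
$$|\nabla^2h(x)w|\le\sqrt{B\mu}+3\,G^{1/(1+\alpha)}\mu^{\alpha/(1+\alpha)}\qquad\text{for every }x\in X .$$

**Proof of Lemma 5.5.** Let $\lambda$ be the tangent affine function of $h$ on $X$. The function
$$(x,\xi)\mapsto\xi^T\nabla^2h(x)\xi=\lim_{s\to0}2s^{-2}(h-\lambda)(x+s\xi)$$
is convex on $X\times R^n$, as a limit of convex functions.

Fix $x\in X$ and put $H_t=\nabla^2h(x+t(\bar x-x))$. For a unit vector $\nu$ and $s>0$, the function $\phi(t)=(\nu+stw)^TH_t(\nu+stw)$ is then convex on $[0,1]$. Expand $\phi(t)\le(1-t)\phi(0)+t\phi(1)$ and drop the term $s^2t^2w^TH_tw\ge0$. This gives
$$\begin{aligned}2st\,\nu^T(H_t-H_1)w&\le(1-t)\,\nu^T(H_0-H_t)\nu+t\,\nu^T(H_1-H_t)\nu+ts^2\mu\\&\le2Gt^\alpha+ts^2\mu .\end{aligned}$$
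Optimizing in $s$ and $\nu$ we get $|(H_t-H_1)w|\le\sqrt{2G\mu t^{\alpha-1}}$ for $0<t\le1$. Also $|H_1w|\le\sqrt{B\mu}$. Thus
$$|H_0w|\le\sqrt{B\mu}+\sqrt{2G\mu t^{\alpha-1}}+Gt^\alpha .$$
If $\mu\le G$, take $t=(\mu/G)^{1/(1+\alpha)}$. If $\mu>G$, the bound $|H_0w|\le\sqrt{B\mu}+G$ suffices. ∎

The next lemma removes a small curvature along the whole of $X$ while preserving convexity. The method is to add a small localized kink to the Fenchel conjugate.

**Lemma 5.6.** *Let $h\in C^2(R^n)$ be convex and constant on $X$, with tangent affine function $\lambda$ there. Let $w\perp V$ be a unit vector with $|\nabla^2h(x)w|<\eta$ on $X$, and let $E\supset X$ be a closed ball. Then there are $\tau>0$ and a convex function $h^\flat:R^n\to R$ with Lipschitz gradient such that*

(i) *$h^\flat=\lambda$ and $\nabla h^\flat=\nabla\lambda$ on $X+[0,\tau]w$;*

(ii) *$\nabla h^\flat-\nabla h$ has Lipschitz constant at most $13\eta$ on $E$.*

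**Proof of Lemma 5.6.** We may assume $\lambda=0$ and $0\in X$, so that $w^Tx=0$ on $X$. Put
$$\tilde h(x)=h(x)+2\eta(w^Tx)^2+\tfrac\eta2\operatorname{dist}(x,X)^2 .$$
This function is convex, coercive and nonnegative, with zero set $X$. With $P_X$ the projection on $X$, we have $\nabla\tilde h=\nabla h+\zeta$, where
$$\zeta(x)=4\eta(w^Tx)w+\eta(x-P_Xx).$$
The map $x\mapsto x-P_Xx$ is nonexpansive, so $\zeta$ is $5\eta$-Lipschitz. Since
$$\tfrac\eta2\operatorname{dist}(y,X)^2\le\tilde h(y)\le|\nabla\tilde h(y)|\operatorname{dist}(y,X),$$
there is $\rho>0$ such that
$$|\nabla\tilde h(y)|\le\rho\quad\Longrightarrow\quad|\nabla^2h(y)w|\le\eta. \tag{9}$$

Take a smooth $\chi:R^n\to[0,1]$ with $\chi(0)=1$ and $\chi(a)=0$ for $|a|\ge\rho$. For a fixed large $N$, the function
$$\psi(a)=\tfrac N2|a|^2+\chi(a)(w^Ta)^+$$
is the maximum of two smooth strongly convex functions. Its subgradients at $a$ are the vectors
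$$\xi=m(a)+\vartheta\chi(a)w,\qquad m(a)=Na+(w^Ta)^+\nabla\chi(a), \tag{10}$$
where $\vartheta\in[0,1]$ is a subgradient of $t\mapsto t^+$ at $w^Ta$. The map $m$ is Lipschitz.

Let $\Phi$ be the Fenchel conjugate of $\tilde h$, and define $h^\flat$ as the conjugate of $\Phi+\tau\psi$. The latter is strongly convex, so $h^\flat$ is finite with Lipschitz gradient. By the sum rule, $a=\nabla h^\flat(x)$ if and only if
$$x=y+\tau\xi\quad\text{for some }y,\xi\text{ with }\nabla\tilde h(y)=a,\ \ \xi\in\partial\psi(a). \tag{11}$$
Since $\Phi(0)=\psi(0)=0$, the minimum of $h^\flat$ is $0$. It is attained on $\partial\Phi(0)+\tau\partial\psi(0)=X+[0,\tau]w$. This proves (i) for every $\tau>0$.

We prove (ii) for small $\tau$. The symbols $O$ and $o$ refer to $\tau\to0$, uniformly on $E$. In (11) we have $a^T\xi\ge\psi(a)\ge0$, so $\tilde h(y)\le\tilde h(x)$ by convexity. Hence for $x\in E$ the vectors $y,a,\xi$ are bounded independently of $\tau$, and $|x-y|=O(\tau)$.

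Let $x_1,x_2\in E$ with $|x_1-x_2|\le\tau$, and let $y_i,a_i,\vartheta_i$ be as in (10) and (11). Write $\Delta x=x_1-x_2$, and similarly $\Delta y$ and $\Delta a$. Put $\Delta\zeta=\zeta(y_1)-\zeta(y_2)$ and $H=\nabla^2h(y_1)$. Uniform continuity of $\nabla^2h$ on bounded sets gives
$$\Delta a=H\Delta y+\Delta\zeta+o(1)|\Delta y|,\qquad\nabla h(x_1)-\nabla h(x_2)=H\Delta x+o(1)|\Delta x|. \tag{12}$$
In particular $|\Delta a|=O(|\Delta y|)$. Then (10) and (11) yield
$$\Delta x=\Delta y+tw+o(1)|\Delta y|,\qquad t=\tau(\vartheta_1-\vartheta_2)\chi(a_1). \tag{13}$$

Monotonicity of the subdifferential of the positive part gives $t\,w^T\Delta a\ge0$. If $t\ne0$ then $|a_1|<\rho$, so (9) shows that $|tHw|\le\eta|t|$ in all cases. By (12),
$$0\le t\,w^T\Delta a\le4\eta\,t\,w^T\Delta y+(2\eta+o(1))|t||\Delta y| .$$
Therefore
$$|\Delta y+tw|^2\ge|\Delta y|^2+t^2-(1+o(1))|t||\Delta y|\ge\big(\tfrac12-o(1)\big)(|\Delta y|^2+t^2).$$
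With (13), this gives $|\Delta y|\le2|\Delta x|$ and $|t|\le2|\Delta x|$ for small $\tau$. By (12) and (13),
$$|\Delta a-\nabla h(x_1)+\nabla h(x_2)|\le|tHw|+|\Delta\zeta|+o(1)|\Delta x|\le(12\eta+o(1))|\Delta x| .$$
Fix $\tau$ so small that the last factor is at most $13\eta$. Subdividing segments of $E$ into pieces of length at most $\tau$ gives (ii). ∎

**Proposition 5.7.** *Assume* (A1)–(A3) *with $0<\alpha\le1$. If* (a) *or* (b) *of Lemma* 5.4 *holds with $\sigma>0$, then some $Q^*\in IC(Z)$ satisfies $\operatorname{dist}(Q,Q^*)\le c\,\theta(\sigma)$.*

**Proof of Proposition 5.7.** *Case* (b). Put $\xi=\sum_{j\notin I_-}v_jA_j$ and
$$f^*(x)=f(x)+(v^Tu^\circ)\,\xi^T(x-x^\circ),\qquad g^*(x)=g(x)-v\,\xi^T(x-x^\circ).$$
These data are convex, and
$$(K-K^*)(x,y)=\big(\xi\,v^T(y^+-u^\circ),\ v\,\xi^T(x-x^\circ)\big).$$
This map has Lipschitz constant at most $|\xi|\le c\,\theta(\sigma)$. It vanishes on $Z$, because $v\perp W$ and $\xi\perp V$. For small $t>0$ the vector $u^\circ+tv$ is nonnegative and vanishes on $I_-$, and
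$$\nabla_x\mathcal L^*(x^\circ,u^\circ+tv)=t\xi-t\xi=0 .$$
So it is a multiplier of $Q^*$. It is not in $U$, since $v\notin W$. Hence $Q^*\in IC(Z)$.

*Case* (a). Let $J=\{j:\hat u_j>0\}\subset I_+$, and let $h$ be $f$ or some $g_j$ with $j\in J$. All Hessians are positive semidefinite and $\hat u_j\ge\varepsilon$ on $J$, so $w^T\nabla^2h(\bar x)w\le c\sigma$. By Lemma 5.5 there is $\eta=c\,\theta(\sigma)$ such that $|\nabla^2h(x)w|<\eta$ on $X$ for each such $h$. Apply Lemma 5.6 to these functions with $E=\{|x|\le R\}$, and set $g_j^\flat=g_j$ for $j\notin J$.

Define $d_j=A_j^Tw$ on $I_+$, $d_j=(A_j^Tw)^+$ on $I_0$, and $d_j=0$ on $I_-$. Then $|d|\le c\sigma$. Put
$$f^*(x)=f^\flat(x)+(\hat u^Td)\,w^T(x-x^\circ),\qquad g^*(x)=g^\flat(x)-d\,w^T(x-x^\circ).$$
This problem satisfies (A1), and $g^*=g$ on $X$. For $u\in U$, the number $u^Td=-\nabla f(x^\circ)^Tw$ does not depend on $u$. Hence on $S(0)$
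$$\nabla_x\mathcal L^*(x,u)=\big((\hat u-u)^Td\big)w=0,$$
so $Q^*\in\mathcal F(Z)$.

Write $\varphi=f-f^*$ and $\gamma=g-g^*$, so that
$$(K-K^*)(x,y)=\Big(\nabla\varphi(x)+\sum_jy_j^+\nabla\gamma_j(x),\ \gamma(x)\Big).$$
On $E$ the maps $\nabla\varphi$ and $\nabla\gamma_j$ are $13\eta$-Lipschitz. Since $\nabla\gamma_j(x^\circ)=d_jw$, we also have $|\nabla\gamma_j|\le|d_j|+26R\eta$ there. As $|(x,y)|\le R$ on $D$, it follows that $\operatorname{dist}(Q,Q^*)\le c\,\theta(\sigma)$.

Finally let $x_t=x^\circ+tw$ with $t>0$ small. By Lemma 5.6(i),
$$\nabla_x\mathcal L^*(x_t,\hat u)=0,\qquad g_j^*(x_t)=0\quad(j\in J).$$
For $j\in I_-$ we have $g_j^*(x_t)<0$. For the remaining indices,
$$g_j^*(x_t)=t(A_j^Tw-d_j)+O(t^2),\qquad A_j^Tw-d_j\le0 .$$
Thus $(x_t,\hat u)\in S^*(0,b_t)$ with $b_t=g^*(x_t)^+=O(t^2)$, whereas $\operatorname{dist}(x_t,X)=t$. So $S^*(0)\ne S(0)$ or $\operatorname{cond}Q^*=+\infty$. ∎

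**Proof of Theorem 4.2.** If $\operatorname{cond}Q=+\infty$, then $Q\in IC(Z)$ and all terms of (4) vanish. Otherwise the left inequality is Theorem 4.1. Put $\sigma=1/\operatorname{cond}Q$, and choose $p''_k\to0$ and $z_k\in S(p''_k)$ with
$$\operatorname{dist}(z_k,S(0))/|p''_k|\to\operatorname{cond}Q .$$
By Lemma 5.3 we may apply Lemma 5.4 with $p'_k=0$. Proposition 5.7 then gives the right inequality. ∎

**Proof of Theorem 4.4.** With $F$ as in (3), define $Q_\tau=(f,g)$ by
$$f(x)=\tau^{2+\alpha}F(x/\tau),\qquad g(x)=(-x_1,\ x_1-1).$$
Since $\nabla^2f(x)=\tau^\alpha\nabla^2F(x/\tau)$, the bounds of (A3) hold on all of $R^2$, uniformly in $\tau$. For $x_1\ge-\tau$,
$$f(x)=\tau^{1+\alpha}\Big(\sqrt{(x_1+2\tau)^2+x_2^2}-x_1-2\tau\Big).$$
So $X=[0,1]\times\{0\}$, $U=\{0\}$, and $Z$ does not depend on $\tau$.

Put $\kappa=\tau^{-1-\alpha}$. The pair $((1,t),0)$ belongs to $S(\nabla f(1,t),0)$ and has distance $|t|$ from $S(0)$. Moreover
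$$|\nabla f(1,t)|=\frac{|t|}{\kappa(1+2\tau)}+o(t).$$
Hence $\operatorname{cond}Q_\tau\ge\kappa$.

Now let $Q^*\in\mathcal F(Z)$ be at distance $\ell\le\tau^\alpha/12$ from $Q_\tau$. We show that $S^*(0)=S(0)$ and $\operatorname{cond}Q^*\le32\kappa$. This proves both remaining claims, since $Q^*=Q_\tau$ is allowed.

Let $x$ be near $X$, with projection $\bar x$. Comparing $K-K^*$ at $(x,g(\bar x))$ and at $(\bar x,g(\bar x))$ gives
$$|\nabla f^*(x)-\nabla f(x)|\le\ell|x-\bar x|,\qquad|g^*(x)-g(x)|\le\ell|x-\bar x|. \tag{14}$$
Normalize $f^*$ to vanish on $X$. Since $f(\tau,t)=\tau^\alpha t^2/6+o(t^2)$, we get for small $|t|$
$$f^*(\tau,t)\ge f(\tau,t)-\ell t^2/2\ge\tau^\alpha t^2/10 .$$

If $-1\le x_1\le2$, there are an endpoint $x'$ of $X$ and $s\in[\tau/2,1]$ with $sx+(1-s)x'=(\tau,sx_2)$. Indeed, take $x'=(0,0)$ and $s=\tau/x_1$ when $x_1\ge\tau$, and $x'=(1,0)$ and $s=(1-\tau)/(1-x_1)$ otherwise. Convexity gives $sf^*(x)\ge f^*(\tau,sx_2)$. So near $X$
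$$f^*(x)\ge x_2^2/(20\kappa). \tag{15}$$

Let $z=(x,u)\in S^*(p)$ with $r=\operatorname{dist}(z,S(0))$ small, and apply Lemma 5.2 to $Q^*$. The choice $z'=((1/2,0),0)$ gives $|u|\le2|p|$. The choice $z'=(\bar x,0)$ gives $f^*(x)\le|p|r$. By (14), $\operatorname{dist}(x_1,[0,1])\le|p|+r/12$. Together with (15), these yield
$$r\le3|p|+\frac r{12}+\sqrt{20\kappa|p|r}\le13\kappa|p|+\frac{7r}{12}.$$
Thus $r\le32\kappa|p|$, and Lemma 5.1(ii) applies. ∎

**Proof of Theorem 4.5.** Since $\operatorname{cond}_\Omega Q$ is finite, $\operatorname{hausd}[S(p),S(0)]\to0$ as $p\to0$ in $\Omega$. For small $p\in\Omega$, the set $S(p)$ therefore contains a point near $z^\circ$. At this point $u_j>0$ on $I_+$ and $g_j(x)<b_j$ on $I_-$. As $S(p)$ is a product and $I_0=\emptyset$, complementarity gives (R1).

The analytic functions $f(x)-a^Tx$ and $g_j$, $j\in I_+$, are constant on the convex set $M(p)$, hence on its affine hull. A point of this hull which satisfies the constraints indexed by $I_-$ is thus feasible and optimal. This is (R2).

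Choose $p'_k,p''_k\to0$ in $\Omega$ along which the upper limit defining $\operatorname{cond}_\Omega Q$ is attained. After exchanging $p'_k$ and $p''_k$ where necessary, there are $z_k\in S(p''_k)$ with
$$\operatorname{dist}(z_k,S(p'_k))/|p''_k-p'_k|\to\operatorname{cond}_\Omega Q .$$
Lemma 5.4 and Proposition 5.7, with $\sigma=1/\operatorname{cond}_\Omega Q$, give the result. ∎

For general background on condition numbers and distances to ill-posedness, see [3].
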